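# A Short Proof of the Joint PAC-Bayesian Bound for Physics-Informed Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed machine learning (PIML) fits one model to several potentially unbounded losses. Nguyen, Habrard and Guedj (2026) bound the resulting joint risk by a computable PAC-Bayesian certificate built from input gradients. In this work, we give a short, self-contained proof of their main theorem with identical constants. We control the unbounded losses by changing measure on the exact p-value of the empirical risk, which removes the Cramér transform and all of its regularity theory. We control every bounded statistic in the certificate, including the calibration U-statistic, by one lemma whose proof needs no Stirling estimates. The argument also shows that three hypotheses of the original analysis are unnecessary.

## 1 Introduction

A physics-informed model is trained on observations together with the residuals of a partial differential equation (PDE) and of its initial and boundary conditions. These losses have different sampling distributions and need not be bounded. Nguyen, Habrard and Guedj (2026), henceforth NHG, certify their sample-weighted sum with a single PAC-Bayesian penalty. Their main result, titled *Joint PIML bound with input-gradient complexity*, is restated below as Theorem 3.5.

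The only proof we know is theirs, and it has two parts. For the unbounded losses, it extends the method of Casado et al. (2024). It establishes smoothness and strict convexity of cumulant generating functions (CGFs), deduces regularity of their Cramér transforms, inverts these in three cases, and compares the result with exponential and Pareto laws. For the bounded statistics, it imports a convex comparison theorem and the moment bound of Maurer (2004). It then adds a separate U-statistic argument and a second Chernoff optimisation based on Hoeffding's lemma.

Our key step is to reverse the order of two operations. The earlier proofs apply the Chernoff bound first, and must then find the tail of a Cramér transform evaluated at a random point. We change measure first, on a p-value, whose tail is known for every distribution. The Chernoff bound enters afterwards as a deterministic inequality, valid for all values of its parameter at once.

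We make three contributions. First, we prove the joint PAC-Bayes-Chernoff inequality without convex duality or case analysis. Second, we obtain all remaining concentration estimates from one lemma, proved by tossing coins and integrating a derivative. Third, we recover the full theorem without assuming that the losses are non-degenerate, that their essential infima vanish, or that the calibration and training data are independent. Beyond elementary calculus and probability, we use only Pinsker's inequality and the convexity of the binary relative entropy. Appendix C credits the earlier ideas involved.

## 2 Preliminaries

### 2.1 Physics-informed machine learning

There are $N_L$ losses $\ell_i(\theta,x)\ge0$, indexed by a common parameter $\theta\in\Theta$ and differentiable in the input coordinates. Loss $i$ has a training set $S_i=(x_{i,j})_{j\le m_i}$ of $m_i\ge2$ i.i.d. points from a distribution $D_i$. The sets $S=(S_i)_i$ are mutually independent. All functions are assumed jointly measurable, and $\mathcal R_i(\theta):=\mathbb E_{x\sim D_i}\ell_i(\theta,x)$ is assumed finite.

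With $M:=\sum_i m_i$, the sample-weighted risks are

$$
\mathcal R^{\mathcal S}(\theta):=\frac1M\sum_i m_i\mathcal R_i(\theta),
\qquad
\widehat{\mathcal R}^{\mathcal S}(\theta):=\frac1M\sum_{i,j}\ell_i(\theta,x_{i,j}).
$$

### 2.2 PAC-Bayes bounds for unbounded regression losses

Fix a prior $\pi$ on $\Theta$, chosen independently of all samples. For a posterior $\rho\ll\pi$ and a non-negative function $\varphi$ of $\theta$, we write $\varphi(\rho):=\mathbb E_{\theta\sim\rho}\varphi(\theta)$. Deviations of the losses below their means are described by the CGFs

$$
\Lambda^{(i)}_\theta(\lambda):=\ln\mathbb E_{x\sim D_i}e^{\lambda(\mathcal R_i(\theta)-\ell_i(\theta,x))},
\qquad
\Lambda^{\mathcal S}_\theta(\lambda):=\frac1M\sum_i m_i\Lambda^{(i)}_\theta(\lambda).
$$

These are non-negative by Jensen's inequality. They are finite for every $\lambda>0$ because $\ell_i\ge0$, so every $\lambda>0$ is admissible.

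The binary relative entropy is $\mathrm{kl}(q\|p):=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$. We use two textbook facts (Cover and Thomas, 2006): it is jointly convex on $[0,1]^2$, and it satisfies Pinsker's inequality $\mathrm{kl}(q\|p)\ge2(p-q)^2$.

## 3 Input-gradient PAC-Bayes bounds for PIML

This section states the assumptions and certificate of NHG, in notation that puts their four bounded statistics on the same footing.

### 3.1 From loss concentration to input regularity

Let $g_i:=\|\nabla_x\ell_i\|_2^2$ be the input-gradient energy. Write $J_i(\theta)$ for its mean under $D_i$ and $\widehat J_i(\theta)$ for its average over $S_i$. For prescribed levels $K_i>0$ and $0<G_i<U_i$, set

$$
H_i:=U_i-G_i,\qquad \tilde\ell_i:=\min\{\ell_i,K_i\},\qquad \tilde g_i:=\min\{\|\nabla_x\tilde\ell_i\|_2^2,G_i\}.
$$

Where $\ell_i=K_i$, the gradient of $\tilde\ell_i$ may be read as either $0$ or $\nabla_x\ell_i$. In both cases $\tilde g_i\le g_i$. The following assumptions are made for each $i$.

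**Assumption 3.1 (CGF–variance shape).** For a constant $\kappa_i>0$, the posterior $\rho$ satisfies

$$
\mathbb E_\rho\Lambda^{(i)}_\theta(\lambda)\le\frac{\kappa_i\lambda^2}{2}\,\mathbb E_\rho\mathrm{Var}_{D_i}[\ell_i]\qquad\text{for all }\lambda>0.
$$

**Assumption 3.2 (Gradient envelope).** We have $g_i\le U_i$ for all inputs and all $\theta\in\Theta$. Thus $\Theta$ is the localised class of NHG.

**Assumption 3.3 (Calibration dominance).** Whenever both denominators are positive, the posterior $\rho$ satisfies

$$
\frac{\mathbb E_\rho\mathrm{Var}_{D_i}[\ell_i]}{J_i(\rho)}
\le
\frac{\mathbb E_\rho\mathrm{Var}_{D_i}[\tilde\ell_i]}{\mathbb E_\rho\mathbb E_{D_i}[\tilde g_i]}.
$$

### 3.2 Computable calibration

Let $S_i^{\rm cal}$ consist of $M_{c,i}\ge2$ i.i.d. points from $D_i$. Each loss gives rise to four kernels with values in $[0,1]$.

| $a$ | Kernel | Sample | Effective size $n_{i,a}$ |
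|---|---|---|---|
| 1 | $(\tilde\ell_i(\theta,x)-\tilde\ell_i(\theta,x'))^2/K_i^2$ | $S_i^{\rm cal}$ | $\lfloor M_{c,i}/2\rfloor$ |
| 2 | $\tilde g_i(\theta,x)/G_i$ | $S_i^{\rm cal}$ | $M_{c,i}$ |
| 3 | $\min\{g_i(\theta,x),G_i\}/G_i$ | $S_i$ | $m_i$ |
| 4 | $(g_i(\theta,x)-G_i)_+/H_i$ | $S_i$ | $m_i$ |

Let $p_{i,a}(\theta)$ be the mean of kernel $a$ under independent draws from $D_i$, and let $\hat p_{i,a}(\theta)$ be its sample average. For $a=1$, this average runs over all pairs of distinct indices. Given $\delta\in(0,1)$, put

$$
\eta:=\frac{\delta}{6N_L},
\qquad
\varepsilon(n):=\frac{D_{\rm KL}(\rho\|\pi)+\ln(2\sqrt n/\eta)}{n}.
$$

Let $p^-_{i,a}$ and $p^+_{i,a}$ be the infimum and supremum of

$$
\bigl\{p\in[0,1]:\mathrm{kl}(\hat p_{i,a}(\rho)\|p)\le\varepsilon(n_{i,a})\bigr\}.
$$

The calibrated coefficient is

$$
\overline C_i(\rho):=\kappa_i\,\frac{K_i^2\,p^+_{i,1}}{2G_i\,p^-_{i,2}},
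$$

with value $+\infty$ when $p^-_{i,2}=0$.

### 3.3 Joint multi-task bound

The unbounded losses are handled by the following inequality, which needs none of Assumptions 3.1–3.3.

**Theorem 3.4 (Joint PAC-Bayes-Chernoff bound; NHG).** *Let $\alpha\in(0,1)$. With probability at least $1-\alpha$, every $\rho\ll\pi$ and every $\lambda>0$ satisfy*

$$
\mathcal R^{\mathcal S}(\rho)\le\widehat{\mathcal R}^{\mathcal S}(\rho)
+\frac{D_{\rm KL}(\rho\|\pi)+\ln(M/\alpha)}{\lambda(M-1)}
+\frac{\mathbb E_\rho\Lambda^{\mathcal S}_\theta(\lambda)}{\lambda}.
\tag{1}
$$

The certificate is built from the two complexities

$$
\mathcal G(\rho):=\sum_{i}m_i\overline C_i(\rho)
\left[\widehat J_i(\rho)+G_i\sqrt{\frac{D_{\rm KL}(\rho\|\pi)+\ln(m_i/\eta)}{2(m_i-1)}}+H_i\,p^+_{i,4}\right],
\tag{2}
$$

$$
\mathcal K(\rho):=\frac{M}{M-1}\Bigl(D_{\rm KL}(\rho\|\pi)+\ln\frac{3M}{\delta}\Bigr).
$$

In the notation of NHG, these are exactly $\mathcal G^{\mathcal S}_{\mathbf G}(\rho,\frac\delta3,\frac\delta6,\frac\delta6)$ and $K(\rho,\pi,\frac\delta3)$. Our $\overline C_i(\rho)$ is their $\overline C_i(\rho,\frac\delta3)$, and the three terms in the bracket give their $\widehat{\mathcal G}^{\mathcal S}$, $\Delta^{\mathcal S}_{\mathbf G}$ and $\mathcal T^{\mathcal S}_{\mathbf G}$.

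**Theorem 3.5 (Joint PIML bound with input-gradient complexity; NHG).** *Let Assumption 3.2 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$ over the training and calibration samples, every $\rho\ll\pi$ for which Assumptions 3.1 and 3.3 hold satisfies*

$$
\mathcal R^{\mathcal S}(\rho)\le\widehat{\mathcal R}^{\mathcal S}(\rho)+\frac1M\sqrt{2\,\mathcal G(\rho)\,\mathcal K(\rho)}.
\tag{3}
$$

If the assumptions hold for all $\rho\ll\pi$, or for any chosen family of posteriors, then (3) holds simultaneously on that family. The component-wise theorem of NHG also follows: apply Theorem 3.5 to each loss alone with confidence parameter $\delta/N_L$, and take a union bound.

## 4 Conclusion

The joint PIML certificate rests on two elementary integrals. The first, $\int_0^1u^{-1+1/M}\,du=M$, produces the penalty for the unbounded losses. The second, $\int_0^1\frac{dq}{2\sqrt{q(1-q)}}<\frac53$, produces the penalty for every bounded statistic. The resulting events are combined only by a union bound, so the theorem also permits $S_i^{\rm cal}=S_i$. This avoids splitting scarce observations between training and calibration.

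## Appendix A: Complete Proofs of Theoretical Results

### A.1 Auxiliary lemmas

**Lemma A.1 (Change of measure).** *Let $f(\theta,X)\in[0,\infty]$ depend on a random sample $X$, and suppose that $\mathbb E_Xe^{f(\theta,X)}\le1+c$ for every $\theta$, where $c>0$. For $\alpha\in(0,1)$, with probability at least $1-\alpha$, every $\rho\ll\pi$ satisfies*

$$
\mathbb E_\rho f\le D_{\rm KL}(\rho\|\pi)+\ln(1+c/\alpha).
$$

*Proof.* Put $Z:=\mathbb E_\pi e^f$. The variable $Z-1$ is non-negative and has mean at most $c$. By Markov's inequality, $Z\le1+c/\alpha$ with probability at least $1-\alpha$. If $\rho$ has density $w$ with respect to $\pi$ and finite divergence, Jensen's inequality gives

$$
\mathbb E_\rho f-D_{\rm KL}(\rho\|\pi)=\mathbb E_\rho\ln(e^f/w)\le\ln\mathbb E_\rho[e^f/w]\le\ln Z.\qquad\square
$$

**Lemma A.2 (Binary-kl bound for means and U-statistics).** *Let $X=(X_1,\dots,X_s)$ be i.i.d., let $h_\theta$ be a $[0,1]$-valued function of $r\le s$ points, and put $n:=\lfloor s/r\rfloor$. Let $p(\theta):=\mathbb Eh_\theta(X_1,\dots,X_r)$, and let $\hat p(\theta)$ be the average of $h_\theta$ over all ordered $r$-tuples of sample points with distinct indices. For $0<\eta\le\frac13$, with probability at least $1-\eta$, every $\rho\ll\pi$ satisfies*

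$$
n\,\mathrm{kl}\bigl(\hat p(\rho)\|p(\rho)\bigr)\le D_{\rm KL}(\rho\|\pi)+\ln(2\sqrt n/\eta).
$$

*Proof.* Fix $\theta$ and put $f:=n\,\mathrm{kl}(\hat p\|p)$. We claim that $\mathbb Ee^f\le1+\frac53\sqrt n$. If $p\in\{0,1\}$, then $f=0$ almost surely, so assume $0<p<1$.

Shuffle the sample uniformly and cut off $n$ disjoint blocks of $r$ points. For each block, independently toss a coin whose probability of heads is the value of $h_\theta$ on that block. Let $B$ be the number of heads. The shuffled sample is i.i.d., so $B\sim\mathrm{Bin}(n,p)$. Given $X$, each block is a uniform tuple with distinct indices, so $\mathbb E[B/n\mid X]=\hat p$.

Write $b_k(q):=\binom nkq^k(1-q)^{n-k}$. Since $q\mapsto e^{n\,\mathrm{kl}(q\|p)}$ is convex, Jensen's inequality gives

$$
\mathbb Ee^f\le\mathbb Ee^{n\,\mathrm{kl}(B/n\|p)}=\sum_{k=0}^nb_k(p)\,\frac{b_k(k/n)}{b_k(p)}=\sum_{k=0}^nb_k(k/n).
$$

Each term is at most $b_k(0)+\int_0^1(b_k'(q))_+\,dq$, and $\sum_kb_k(0)=1$. Moreover, $b_k'(q)=b_k(q)\frac{k-nq}{q(1-q)}$. For $B_q\sim\mathrm{Bin}(n,q)$, which has mean $nq$ and variance $nq(1-q)$, it follows that

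$$
\sum_k(b_k'(q))_+=\frac{\mathbb E(B_q-nq)_+}{q(1-q)}=\frac{\mathbb E|B_q-nq|}{2q(1-q)}\le\frac{\sqrt n}{2\sqrt{q(1-q)}}.
$$

The right-hand side integrates over $(0,1)$ to $\sqrt n\arcsin(1)<\frac53\sqrt n$, which proves the claim.

Apply Lemma A.1 with $c=\frac53\sqrt n$ and $\alpha=\eta$. Since $\eta\le\frac13$, we have $1+c/\eta\le2\sqrt n/\eta$. Finally, joint convexity gives $n\,\mathrm{kl}(\hat p(\rho)\|p(\rho))\le\mathbb E_\rho f$. $\square$

### A.2 Proof of Theorem 3.4

Let $F_\theta$ be the distribution function of the random variable $\widehat{\mathcal R}^{\mathcal S}(\theta)$, and define

$$
P_\theta:=F_\theta\bigl(\widehat{\mathcal R}^{\mathcal S}(\theta)\bigr),
\qquad
f(\theta,S):=\frac{M-1}{M}\ln\frac1{P_\theta}\ge0.
$$

**Step 1: change of measure on the p-value.** For $u\in(0,1)$, the set $\{y:F_\theta(y)\le u\}$ is empty or an increasing countable union of half-lines $(-\infty,y]$, each of probability at most $u$. Hence $\mathbb P(P_\theta\le u)\le u$. Thus $P_\theta$ stochastically dominates a uniform variable, and

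$$
\mathbb E_Se^f=\mathbb E_SP_\theta^{-1+1/M}\le\int_0^1u^{-1+1/M}\,du=M.
$$

By Lemma A.1 with $c=M-1$, with probability at least $1-\alpha$,

$$
\mathbb E_\rho f\le D_{\rm KL}(\rho\|\pi)+\ln(M/\alpha)\qquad\text{for all }\rho\ll\pi.
\tag{4}
$$

This event does not involve $\lambda$.

**Step 2: a deterministic Chernoff bound.** For every $y\in\mathbb R$ and $\lambda>0$, Markov's inequality and the independence of the $M$ training points give

$$
F_\theta(y)\le e^{\lambda My}\,\mathbb E_Se^{-\lambda M\widehat{\mathcal R}^{\mathcal S}(\theta)}
=\exp\Bigl(M\bigl[\lambda y-\lambda\mathcal R^{\mathcal S}(\theta)+\Lambda^{\mathcal S}_\theta(\lambda)\bigr]\Bigr).
$$

Substitute the observed value $y=\widehat{\mathcal R}^{\mathcal S}(\theta)$ and take logarithms:

$$
\mathcal R^{\mathcal S}(\theta)\le\widehat{\mathcal R}^{\mathcal S}(\theta)+\frac{f(\theta,S)}{\lambda(M-1)}+\frac{\Lambda^{\mathcal S}_\theta(\lambda)}{\lambda}.
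$$

All terms are non-negative, so we may integrate against $\rho$. Using (4) yields (1). $\square$

### A.3 Proof of Theorem 3.5

**Step 1: confidence allocation.** Apply Theorem 3.4 with $\alpha=\delta/3$, and apply Lemma A.2 with $\eta=\delta/(6N_L)<\frac13$ to each of the $4N_L$ kernels of Section 3.2. The total failure probability is at most $\delta/3+4N_L\eta=\delta$. On the remaining event, every $\rho\ll\pi$ satisfies (1) and, for all $i$ and $a$,

$$
\mathrm{kl}\bigl(\hat p_{i,a}(\rho)\|p_{i,a}(\rho)\bigr)\le\varepsilon(n_{i,a}),
\qquad\text{hence}\qquad
p^-_{i,a}\le p_{i,a}(\rho)\le p^+_{i,a}.
\tag{5}
$$

The rest of the proof is deterministic. Fix $\rho$ satisfying Assumptions 3.1 and 3.3. We may assume that $D_{\rm KL}(\rho\|\pi)<\infty$ and that every $p^-_{i,2}$ is positive, since otherwise the right-hand side of (3) is infinite.

**Step 2: the gradient energy.** We have $g_i=\min\{g_i,G_i\}+(g_i-G_i)_+$ and $G_i\hat p_{i,3}\le\widehat J_i$. By (5) and Pinsker's inequality,

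$$
J_i(\rho)=G_i\,p_{i,3}(\rho)+H_i\,p_{i,4}(\rho)\le\widehat J_i(\rho)+G_i\sqrt{\varepsilon(m_i)/2}+H_i\,p^+_{i,4}.
$$

Every integer $m\ge2$ satisfies $(2\sqrt m)^{m-1}\le m^m$. Indeed, $2\sqrt m\le m$ for $m\ge4$, and the other two cases read $2\sqrt2\le4$ and $12\le27$. Therefore

$$
\varepsilon(m_i)\le\frac{D_{\rm KL}(\rho\|\pi)+\ln(m_i/\eta)}{m_i-1},
$$

and $J_i(\rho)$ is at most the $i$-th bracket in (2).

**Step 3: the CGF.** Independent copies $Y,Y'$ satisfy $\mathbb E(Y-Y')^2=2\mathrm{Var}\,Y$, so $\mathbb E_\rho\mathrm{Var}_{D_i}[\tilde\ell_i]=K_i^2p_{i,1}(\rho)/2$. Also $J_i(\rho)\ge\mathbb E_\rho\mathbb E_{D_i}[\tilde g_i]=G_ip_{i,2}(\rho)>0$. Assumption 3.3 and (5) now give

$$
\kappa_i\,\mathbb E_\rho\mathrm{Var}_{D_i}[\ell_i]
\le\kappa_i\frac{K_i^2\,p_{i,1}(\rho)}{2G_i\,p_{i,2}(\rho)}\,J_i(\rho)
\le\overline C_i(\rho)\,J_i(\rho).
$$

By Assumption 3.1 and Step 2,

$$
\mathbb E_\rho\Lambda^{\mathcal S}_\theta(\lambda)\le\frac{\lambda^2}{2M}\sum_im_i\overline C_i(\rho)J_i(\rho)\le\frac{\lambda^2}{2M}\,\mathcal G(\rho).
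$$

**Step 4: the choice of $\lambda$.** Inequality (1) becomes

$$
\mathcal R^{\mathcal S}(\rho)\le\widehat{\mathcal R}^{\mathcal S}(\rho)+\frac1M\Bigl(\frac{\mathcal K(\rho)}\lambda+\frac{\lambda\,\mathcal G(\rho)}2\Bigr)
\qquad\text{for all }\lambda>0.
$$

Since $\varepsilon(n_{i,1})>0$, we have $p^+_{i,1}>0$ and hence $\mathcal G(\rho)>0$. Taking $\lambda=\sqrt{2\mathcal K(\rho)/\mathcal G(\rho)}$ gives (3). $\square$

## Appendix B: Limitations

Our contribution concerns the proof and the three hypotheses it removes. The certificate remains conditional on Assumptions 3.1–3.3, which we do not verify for any PDE model. Reusing the training data for calibration requires the prior and the levels $K_i,G_i,U_i$ to be chosen independently of those data. It therefore does not cover the experimental protocol of NHG, in which $K_i$ is selected after training. We report no experiments.

## Appendix C: Related works

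**Generalisation of PIML.** The assumptions, the certificate and the statements of Theorems 3.4 and 3.5 are due to NHG. So are the clipped-plus-residual decomposition and the chain from CGF to variance to gradient energy, which Section A.3 follows. We replace the concentration arguments supporting that chain.

**PAC-Bayes bounds from tail probabilities.** The closest predecessor of Theorem 3.4 is its single-loss version by Casado et al. (2024), proved through the Cramér transform. Integrating a tail bound with exponent $M-1$ in place of $M$ appears in McAllester (2003). For the zero-one loss, Langford (2005) changes measure on the reciprocal of an exact binomial probability. Blanchard and Fleuret (2007) derive bounds for randomised predictors from arbitrary per-hypothesis tests. The map $u\mapsto u^{-1+1/M}/M$ is a standard p-value calibrator (Shafer et al., 2011). Section A.2 combines these ideas, and Lemma A.1 is the usual Donsker–Varadhan argument with Markov's inequality applied to $Z-1$.

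**Binary-kl bounds.** For ordinary means, Lemma A.2 is the PAC-Bayes-kl inequality with the constant of Maurer (2004). His proof uses Stirling's formula and a Riemann sum for $n\ge8$, and the smaller sizes are checked by computation (Germain et al., 2015). Our coins express Maurer's convexity lemma probabilistically, and the random blocks are those of Hoeffding (1963). Bounding a sum of maximised likelihoods by integrating their derivatives is the device used by Górecki et al. (2024) to compare mutual and Fisher information. Applied to the binomial family, it covers all $n\ge1$ at once. Its only cost is the restriction $\eta\le\frac13$, which Theorem 3.5 always meets.
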